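# On Decomposing Acyclic Integral Flows into Short Unit Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow that is integral on every link may have a decomposition into short paths only if the paths can carry fractions of a unit. We ask how much longer the paths must become when each carries a whole unit. For an acyclic integral $s$–$t$ flow of value $k$ with non-negative link lengths, we show that a factor of $2^{O(\sqrt{\log k\log\log k})}=k^{o(1)}$ always suffices. The decomposition can be found deterministically, in polynomial time when the flow is written in unary. This gives a $k^{o(1)}$-approximation for minimizing the longest path in an integral decomposition, a problem for which we know of no earlier sublinear guarantee. Integrality on the links is essential: for half-integral flows the factor can be $(k+1)/2$. For integral flows it is at least $3/2$ in the worst case, and we leave open whether it is bounded by a constant.

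## 1 Introduction

Kodialam and Lakshman [7] study the maximum flow that can be sent along paths of length at most $L$. They note two ways in which it differs from an ordinary flow. First, the same link flows can have one decomposition that respects the bound and another that violates it. Second, the optimum can be fractional even when the capacities are integers.

This paper considers a question that arises when the two observations are put together. Suppose that the link flows happen to be integers, and that some fractional decomposition of them respects the bound $L$. Can the flow be split into whole units that are still short? The question appears in two settings.

### Whole Units in Optical Networks

A capacity plan fixes the number of wavelengths lit on each fiber. These wavelengths must then be cross-connected into end-to-end lightpaths, each within the reach of the signal. A lightpath cannot be divided, so a fractional decomposition does not directly give a usable plan.

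### Whole Units in Packet Networks

Connections of equal rate are often pinned to single routes to keep their packets in order. If traffic engineering has fixed the number of connections on each link, the remaining freedom is to match incoming and outgoing connections at each router. This choice determines the largest delay.

### Algorithmic Aspects

For a flow of value $k$, every integral decomposition has paths of length at most $kL$. Pieńkosz and Kołtyś [9] introduced the problem of minimizing the longest path and showed that it is strongly NP-hard. For series-parallel networks, an $O(\log k)$-approximation follows from the work of Bhaskar et al. [3]. For general acyclic flows we know of no bound sublinear in $k$, either on the approximation ratio or on the loss against fractional decompositions. We prove the bound

$$L\cdot 2^{O(\sqrt{\log k\,\log\log k})}$$

for every acyclic integral flow, and give an algorithm that attains it (Theorem 6).

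The algorithm uses an exponential potential and conditional expectations, as in Raghavan [10]. It measures progress by the drop in a sum of squares when values are averaged along disjoint paths, an idea used in the cut-matching game of Khandekar, Rao and Vazirani [6]. The difficulty here is that there is no spare capacity. Moving one unit displaces others, and the displaced units may become long. We handle this by rerouting at several scales and showing that the progress made at one scale pays for the disturbance it causes at the next.

## 2 Problem Definition

We call the problem Length Constrained Integral Decomposition (LCID).

**Length Constrained Integral Decomposition (LCID)**

**Input**

A directed acyclic network with lengths $l(e)\ge 0$, nodes $s$ and $t$, and an integral $s$–$t$ flow $f$ of value $k$.

**Output**

A list of $k$ paths from $s$ to $t$ that together use each link $e$ exactly $f(e)$ times, with the longest path as short as possible.

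We replace each link $e$ by $f(e)$ parallel links and delete isolated nodes. Every link then carries one unit, and every *internal* node (one other than $s$ and $t$) has equal in-degree and out-degree. Let $m$ be the resulting number of links. Polynomial time means polynomial in $m$ and the size of the lengths. Logarithms are to base 2.

A *fractional decomposition* gives weights $x(P)\ge0$ to the $s$–$t$ paths so that $\sum_{P\ni e}x(P)=1$ for every link $e$. Let $L_{\rm frac}$ be the least $L$ for which some fractional decomposition uses only paths of length at most $L$. Let $L_{\rm int}$ be the optimum of LCID. The total length of all links is at most $kL_{\rm frac}$, so

$$L_{\rm frac}\le L_{\rm int}\le kL_{\rm frac}.$$

### 2.1 Half-Integral Flows Lose a Linear Factor

A *mixer* has inputs $a,b$, outputs $a',b'$, and the following links of length zero and capacity one:

$$aa',\quad bb',\quad ac,\quad bc,\quad cc',\quad c'a',\quad c'b'.$$

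If one unit arrives at each input, half of each unit can change sides through $cc'$. Two link-disjoint paths cannot change sides, since both would need $cc'$.

Take a main line from $s$ to $t$ that contains $r+1$ links of length one. Between consecutive such links insert two mixers, each joining the main line to its own zero-length $s$–$t$ line. All capacities are one. Each pair of mixers can replace all the flow on the main line by flow that has so far travelled no distance. This gives a half-integral flow of value $k=2r+1$ on paths of length at most 1.

On the other hand, $k$ link-disjoint paths use both inputs of every mixer, so none changes sides. One of them has length $r+1=(k+1)/2$. A sublinear bound must therefore use the integrality of the link flows.

### 2.2 Integral Flows Also Lose Something

Put two mixers in series on the same two lines. Line $a$ starts at $s$ with a link of length 0 and ends at $t$ with a link of length 1. Line $b$ starts with length 1 and ends with length 2. Fractionally, the two units can change sides completely, giving paths of length 2.

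Six links in each mixer are now half full. In each mixer add links of length 2 from $s$ to $a,b,c'$, and links of length 0 from $a',b',c$ to $t$. Split each new unit equally over the two half-full links leaving the node where it enters, and then send it to $t$. Every link now carries one unit, $k=8$, and all paths have length 2.

The total length is 16. An integral decomposition with no path longer than 2 would have all paths of length exactly 2, so the two original units would have to change sides. This is impossible. Hence $L_{\rm int}\ge 3$ while $L_{\rm frac}=2$.

### 2.3 A Density Bound

From now on we subdivide every link by a new node and move the length of the link to that node. The original nodes have length zero. For a non-empty set $U$ of internal nodes, let $l(U)$ be its total length and $\delta(U)$ the number of links leaving it. The same number of links enter $U$. Define the *density*

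$$\rho=\max_U \frac{l(U)}{\delta(U)}.$$

This is the least congestion with which every node $v$ can simultaneously send $l(v)$ units to $t$, so it can be computed in polynomial time [1].

**Lemma 1** *We have $\rho\le L_{\rm frac}$.*

**Proof:**
Let $x$ attain $L_{\rm frac}$. Each node of positive length lies on paths of total weight one, and each path that meets $U$ leaves it. Therefore

$$l(U)=\sum_P x(P)\,l(P\cap U)\le L_{\rm frac}\sum_{P\text{ meets }U}x(P)\le L_{\rm frac}\,\delta(U). \qquad\square$$

Our algorithm uses only $\rho$, and against this bound a factor of $\Omega(\log k)$ is unavoidable. To see this, join $s$ to $v_k$ by $k$ links of length zero. Join $v_{j+1}$ to $v_j$ by $j$ links of length $1/j$ for $1\le j<k$, and join each $v_j$ to $t$ by a link of length zero. Then $\rho\le1$, but the path through $v_1$ has length $\sum_{j<k}1/j$.

## 3 Some Related Problems

### 3.1 Fractional Length Bounded Decomposition

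Here the input is a flow and a bound $L$, and the question is whether $L_{\rm frac}\le L$. This is NP-hard for general lengths, even in outerplanar networks; see Baier et al. [2]. For polynomially bounded integer lengths it is a linear program of polynomial size. Our algorithm does not need to be given a fractional decomposition.

### 3.2 Min-Max Disjoint Paths

Here the input is a network and an integer $k$, and the output is $k$ link-disjoint $s$–$t$ paths with the longest as short as possible. Li, McCormick and Simchi-Levi [8] studied the case of two paths. A minimum cost flow gives a $k$-approximation. Bhaskar et al. [3] obtain a logarithmic ratio in series-parallel networks and observe strong inapproximability in acyclic ones.

LCID is the case in which the paths must use all the links. It contains makespan scheduling on $k$ identical machines: use a chain of bundles of $k$ parallel links, with one link of positive length in each bundle.

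The companion problem fixes the length bound and maximizes the number of paths [4, 5]. Approximations for it give up some of the flow, which LCID does not allow.

## 4 Approximation Algorithm for the LCID Problem

We may assume $k\ge4$ and $\rho>0$. Scale the lengths so that $\rho=1$. Then

$$l(U)\le\delta(U)\quad\text{for every set $U$ of internal nodes.}\tag{1}$$

In particular, each node has length at most 1 and the total length is at most $k$. Put $\lambda=\lceil\log 4k\rceil$.

Fix a topological order. A *region* $Q$ is a set of consecutive internal nodes. Its *entry cut* consists of the links that cross the order just before $Q$, and its *exit cut* of those that cross just after $Q$. Each cut has $k$ links.

A *routing* $D$ of $Q$ pairs the incoming and outgoing links at each node of $Q$. This produces $k$ link-disjoint *lanes* from the entry cut to the exit cut. A link in both cuts is a lane with no nodes. We name each lane by its entry link. A routing of all the internal nodes is an integral decomposition.

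For a non-negative vector $p$ on the entry cut, let $Dp$ be the vector on the exit cut obtained by carrying each $p_i$ along lane $i$. For non-negative vectors on a cut, define

$$\Psi(p)=\|p\|^2=\sum_i p_i^2,\qquad \Delta(p,q)=\sum_i|p_i^2-q_i^2|.$$

The function $\Delta$ is a metric, and $\|p-q\|^2\le\Delta(p,q)$.

Let $H\ge4$ be a parameter, fixed in Section 4.3. For a lane $P$ put

$$z(P)=\prod_{v\in P}\left(1+\frac{l(v)}H\right).$$

The *output* of a random routing on input $p$ is the vector $p'$ on the exit cut defined as follows. Its coordinate at link $e$ is the expectation of $p_i\,z(\text{lane }i)$, where $i$ is the lane that ends with $e$. The output is linear in $p$, and $p\ge1$ implies $p'\ge1$. If consecutive regions are routed independently, their maps compose.

Our aim is to start from the all-ones vector and keep $\Psi$ below $2k$. Lengths increase $\Psi$, while a random choice between two routings with different outputs decreases it. We record increases that have not yet been offset as charges on the lanes.

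### 4.1 Charges

A *charge* for a routing $D$ of $Q$ assigns a number $a(i,v)\ge0$ to each lane $i$ and each node $v\in Q$ on it. Write $a_i$ for the total on lane $i$, and $a(U)$ for the total at the nodes of $U$. Let $\partial_Q(U)$ count the links between $U$ and $Q\setminus U$, in either direction. The charge is *$K$-supported* if

$$a(U)\le K\bigl(l(U)+\partial_Q(U)\bigr)\qquad\text{for all }U\subseteq Q.$$

This property depends only on the totals at the nodes. It is preserved by decreasing a charge and by averaging two charges. If $Q$ is divided into regions $Q_j$, the sum of $K$-supported charges on the $Q_j$ is $K$-supported on $Q$, because $\sum_j\partial_{Q_j}(U\cap Q_j)\le\partial_Q(U)$.

A *drain* of a charge is a finite family of weighted paths. Each starts at a node of $Q$, ends with a link of the exit cut, and is attributed to a lane through its first node. The paths that start at $v$ and are attributed to lane $i$ have total weight $a(i,v)$.

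**Lemma 2** *A $K$-supported charge has a drain with load at most $3K$ on every link. Suppose a new charge is formed by placing parts of the weight of each drain path at nodes of $Q$ on that path, using at most its whole weight. Then the new charge is $4K$-supported.*

**Proof:**
By (1) and $\partial_Q(U)\le2\delta(U)$, we have $a(U)\le3K\delta(U)$ for all $U\subseteq Q$. The max-flow min-cut theorem gives the drain.

Weight placed in $U$ either started in $U$ or entered it along a link from $Q\setminus U$. Its total is at most $a(U)+3K\partial_Q(U)\le4K(l(U)+\partial_Q(U))$. $\square$

### 4.2 Rerouting a Few Lanes

The next lemma shows that $r$ units can be moved out of a set of lanes while disturbing only $r$ lanes outside the set.

**Lemma 3** *Let $S\subseteq S^+\subseteq A$ be sets of lanes of a routing $D$. Suppose the links of $A$ contain $r$ link-disjoint paths from entry links of $S$ to exit links of $A\setminus S^+$. Then there is a routing $D'$ in which $r$ lanes from entry links of $S$ end at such exit links, and which differs from $D$ only on $S^+$ and at most $r$ other lanes of $A$.*

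**Proof:**
Start with $\Gamma=S^+$ and the zero flow. We augment $r$ times, keeping the flow within the links of $\Gamma$.

While the value is below $r$, there is an augmenting path within the links of $A$. If it uses only links of $\Gamma$, augment along it. Otherwise, consider its first link outside $\Gamma$. This link lies on a lane $i\in A\setminus\Gamma$ that carries no flow, so it is traversed forwards. From this link, follow lane $i$ to its exit. Augment along the resulting route and add $i$ to $\Gamma$.

At the end we have $r$ link-disjoint paths within $\Gamma$, and $|\Gamma\setminus S^+|\le r$. The remaining links of $\Gamma$ are balanced at every node of $Q$. Pair them arbitrarily, and leave the lanes outside $\Gamma$ as they were. $\square$

We now show that a charge can be reduced to a small amount per lane, apart from an excess. Any excess comes with a second routing whose output differs by a comparable amount.

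**Lemma 4** *Let $D$ be a routing of $Q$. Let $p\ge1$ be a vector on the entry cut with $\Psi(p)<4k$, and put $w_i=p_i^2$. Let $a$ be a $K$-supported charge for $D$ with all $a_i\le B$. Then there are a $16K$-supported charge $a'$ for $D$ with all $a'_i\le96K\lambda$, a routing $D'$ of $Q$, and a number $M\in\{0\}\cup[1,8k]$ such that:*

1. *$\sum_i w_ia_i\le\sum_i w_ia'_i+2\lambda BM$;*
2. *the lanes that differ in $D$ and $D'$ have total $w$-weight at most $3\lambda M$;*
3. *$\|Dp-D'p\|^2\ge M/(64\lambda^2)$.*

**Proof:**
Take a drain from Lemma 2 and put $\beta=24K$.

*Spreading the charge.* For each $\theta\in\{1,2,\dots,2^{\lambda-1}\}$, consider the drain paths attributed to lanes with $\theta\le w_i<2\theta$. Every drain path belongs to one of these classes. Call a lane an *absorber* for $\theta$ if $w_i\ge\theta/2$. A path may assign parts of its weight to absorbers with which it shares a node of $Q$, and each absorber accepts at most $\beta$. Take an assignment of maximum total weight.

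Starting from the paths that are not fully assigned, move alternately from a path to any absorber it meets, and from an absorber to any path that assigns weight to it. Let $\Phi_\theta$ and $Z_\theta$ be the paths and absorbers reached. By construction and maximality:

- paths of the class outside $\Phi_\theta$ are fully assigned;
- paths in $\Phi_\theta$ meet no absorber outside $Z_\theta$;
- each lane of $Z_\theta$ receives exactly $\beta$ from $\Phi_\theta$.

Form $a'$ by placing four times each assigned amount on its absorber, at a shared node, for all $\theta$. By Lemma 2, $a'$ is $16K$-supported. Also $a'_i\le4\beta\lambda=96K\lambda$.

Define

$$n_\theta(y)=|\{i\in Z_\theta:w_i\ge y\}|,\qquad \mu=\max_\theta\max_{y\ge\theta}\,y\,n_\theta(y).$$

A path of $\Phi_\theta$ meets the lane to which it is attributed, so that lane is in $Z_\theta$. The unassigned weight in class $\theta$ is therefore at most $Bn_\theta(\theta)$. Assigned weight moves from a lane with $w_i<2\theta$ to one with $w_i\ge\theta/2$ and is multiplied by four. Hence

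$$\sum_iw_ia_i\le\sum_iw_ia'_i+\sum_\theta2\theta Bn_\theta(\theta)\le\sum_iw_ia'_i+2\lambda B\mu.\tag{2}$$

If $\mu=0$, take $M=0$ and $D'=D$.

*Choosing the lanes to move.* Otherwise fix $\theta$ and $y\ge\theta$ attaining $\mu$. Put $y_j=y(1-j/(2\lambda))$ for $0\le j\le\lambda$. Since $n_\theta(y_0)\ge1$ and $k<2^\lambda$, some $j<\lambda$ satisfies $n_\theta(y_{j+1})\le2n_\theta(y_j)$. Let

$$S=\{i\in Z_\theta:w_i\ge y_j\},\qquad S^+=\{i\in Z_\theta:w_i\ge y_{j+1}\},$$

and set $n=|S|$ and $M=yn$. Then $|S^+|\le2n$ and $1\le\mu\le M\le2\Psi(p)\le8k$. Statement 1 follows from (2).

Let $A$ consist of $Z_\theta$ and the lanes that are not absorbers for $\theta$. The paths of $\Phi_\theta$ use only links of $A$. Every lane in $A\setminus S^+$ has $w_i<y_{j+1}$, because $\theta/2\le y/2\le y_{j+1}$.

*Moving them.* Suppose a path $\pi\in\Phi_\theta$ assigns an amount $\alpha$ to a lane $i\in S$ at node $v$. Send $\alpha/(2\beta)$ from the entry link of $i$ along lane $i$ to $v$, and then along $\pi$ to the exit cut. Do this for all such amounts.

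The resulting flow has value $n/2$. The parts along lanes load any link by at most $1/2$ and use no exit link. The parts along drain paths load any link by at most $3K/(2\beta)=1/16$. Thus the flow respects unit capacities, and at most $|S^+|/16\le n/8$ of it ends at exit links of $S^+$.

Discard that part. By integrality of maximum flows, Lemma 3 applies with $r=\lceil n/4\rceil$. Let $D'$ be the routing it gives.

The lanes of $Z_\theta$ with $w_i\ge y$ have total weight at most

$$\sum_{g=0}^{\lambda-1}2^{g+1}y\,n_\theta(2^gy)\le2\lambda\mu.$$

There are at most $2n+r\le3n$ other changed lanes, each of weight at most $y$. The changed weight is therefore at most $(2\lambda+3)M\le3\lambda M$, which is statement 2.

Finally, on $r$ exit links $D'p$ is at least $\sqrt{y_j}$ while $Dp$ is below $\sqrt{y_{j+1}}$. Since $\sqrt{y_j}-\sqrt{y_{j+1}}\ge\sqrt y/(4\lambda)$,

$$\|Dp-D'p\|^2\ge\frac n4\cdot\frac y{16\lambda^2}=\frac M{64\lambda^2}.\qquad\square$$

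### 4.3 The Recursive Algorithm

Scan the internal nodes in order, closing a block whenever its length reaches 1. This gives at most $k+1$ blocks, each of length at most 2. They are the regions of height 0. Put

$$d=\left\lceil\sqrt{\log k/\log\log k}\right\rceil,\qquad R=\left\lceil(k+1)^{1/d}\right\rceil.$$

Group consecutive regions of height $h-1$, taking $R$ at a time (fewer in the last group), to form the regions of height $h$. There is a single region of height $d$. The remaining parameters are

$$K_h=8\cdot16^h,\qquad \kappa=96\lambda K_d,\qquad B=R\kappa,\qquad \Lambda=40000\lambda^3,\qquad H=B\Lambda^d.$$

A recursive call receives a proposed routing $D$. It may depart from the proposal, but it must pay for the departure through the $\Delta$ term below. This allows the caller to rely on its proposal.

**Lemma 5** *Let $Q$ be a region of height $h$ and $D$ a routing of $Q$. Let $p\ge1$ be a vector on the entry cut with $\Psi(p)\le k(1+\kappa/H)^{R(d-h)}$, and put $w_i=p_i^2$. Then there are a random routing of $Q$ with output $p'$, and a $K_h$-supported charge $a$ for $D$ with all $a_i\le\kappa$, such that*

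$$\Psi(p')+\Lambda^{-h}\Delta(p',Dp)\le\Psi(p)+\frac1H\sum_iw_ia_i.\tag{3}$$

**Proof:**
The hypothesis gives $\Psi(p)\le ke^{Bd/H}<4k$. Note also that (3) implies $\Psi(p')\le(1+\kappa/H)\Psi(p)$.

For $h=0$, use $D$ itself and set $a(i,v)=8l(v)$. A node of positive length lies on only one lane, so this charge is 8-supported. Lane $i$ has length $l_i\le2$, so $a_i\le16\le\kappa$ and

$$z(\text{lane }i)^2\le e^{2l_i/H}\le1+4l_i/H.$$

Both $\Psi(p')-\Psi(p)$ and $\Delta(p',Dp)$ are at most $4\sum_iw_il_i/H$, which gives (3).

Now let $h\ge1$, and put $c=\Lambda^{-(h-1)}$ and $K=K_{h-1}$. Then $B/H\le c/\Lambda$.

*Step 1: sweeping a routing.* Let $F$ be any routing of $Q$. Apply the lemma to the subregions of $Q$ in order. Give each the restriction of $F$ as its proposal and the preceding output as its input, starting from $p$. There are at most $R$ subregions, so all these inputs satisfy the hypothesis at height $h-1$. Route the subregions independently. Call this random routing the *sweep* of $F$, and let $q$ be its output.

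Index all intermediate vectors by the lanes of $F$. Let $w^{(j)}$ be the vector of squared coordinates after subregion $j$, with $w^{(0)}=w$. Let $a^{(j)}$ be the charge from subregion $j$, and put

$$b=\sum_ja^{(j)},\qquad \sigma=\sum_j\|w^{(j)}-w^{(j-1)}\|_1.$$

The charge $b$ is $K$-supported and has all $b_i\le B$. Since $\|w^{(j-1)}-w\|_1\le\sigma$ and $a^{(j)}_i\le\kappa$, summing (3) over the subregions gives

$$\Psi(q)+c\sigma\le\Psi(p)+\frac1H\sum_iw_ib_i+\frac BH\sigma.$$

We have $B/H\le c/2$ and $\Delta(q,Fp)\le\sigma$. Apply Lemma 4 to $F$, $p$ and $b$. It gives a number $M(F)$, a successor routing $F'$, and a $K_h$-supported charge $b'$ for $F$ with all $b'_i\le\kappa$, such that

$$\Psi(q)+\frac c2\Delta(q,Fp)\le\Psi(p)+\frac1H\sum_iw_ib'_i+\frac{2\lambda B}HM(F).\tag{4}$$

*Step 2: choosing two routings.* Let $D_0=D$. If $M(D_0)=0$, its sweep satisfies (3) and we are done.

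Otherwise let $D_{j+1}$ be the successor of $D_j$, and stop at the first $\tau$ with $M(D_{\tau+1})\le2M(D_\tau)$. Up to $D_\tau$ the values more than double at each step and lie in $[1,8k]$, so $\tau\le\lambda+1$.

Put $M=M(D_\tau)$. Let $\Gamma$ be the set of entry links whose lane changes at some step from $D_0$ to $D_{\tau+1}$. Statement 2 of Lemma 4 gives

$$\sum_{i\in\Gamma}w_i\le3\lambda\sum_{j\le\tau}M(D_j)\le6\lambda M.\tag{5}$$

*Step 3: mixing them.* Choose the sweep of $D_\tau$ or the sweep of $D_{\tau+1}$, each with probability $1/2$. If their outputs are $q_1$ and $q_2$, the new output is $p'=(q_1+q_2)/2$.

Delete from their two charges $b'$ everything on lanes in $\Gamma$, and let $a$ be the average of what remains. Lanes outside $\Gamma$ are the same as in $D$. Hence $a$ is a $K_h$-supported charge for $D$ with all $a_i\le\kappa$.

Put

$$\Delta_1=\Delta(q_1,D_\tau p),\qquad \Delta_2=\Delta(q_2,D_{\tau+1}p),\qquad X=\|q_1-q_2\|^2+\Delta_1+\Delta_2.$$

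Average the two instances of (4). Their last terms average to at most $3\lambda BM/H$. By (5), the deleted charges contribute at most $6\lambda BM/H$. We also have

$$\Psi(p')=\frac{\Psi(q_1)+\Psi(q_2)}2-\frac{\|q_1-q_2\|^2}4.$$

As $c\le1$, it follows that

$$\Psi(p')+\frac c4X\le\Psi(p)+\frac1H\sum_iw_ia_i+\frac{9\lambda B}HM.\tag{6}$$

Statement 3 of Lemma 4 and the triangle inequality give

$$\frac M{64\lambda^2}\le\|D_\tau p-D_{\tau+1}p\|^2\le\left(\sqrt{\Delta_1}+\|q_1-q_2\|+\sqrt{\Delta_2}\right)^2\le3X.$$

Thus $M\le192\lambda^2X$, and the last term of (6) is at most $1728\lambda^3(c/\Lambda)X\le cX/8$.

It remains to bound the departure from $Dp$. Each coordinate of $p'$ lies between those of $q_1$ and $q_2$. By (5), both $\Delta(D_\tau p,Dp)$ and $\Delta(D_{\tau+1}p,Dp)$ are at most $12\lambda M$. Therefore

$$\Delta(p',Dp)\le\Delta(q_1,Dp)+\Delta(q_2,Dp)\le X+24\lambda M\le4609\lambda^3X\le\frac\Lambda8X.$$

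The remaining $cX/8$ on the left of (6) is thus at least $\Lambda^{-h}\Delta(p',Dp)$. This proves (3). $\square$

**Theorem 6** *Every acyclic integral $s$–$t$ flow of value $k\ge4$ with non-negative link lengths has an integral decomposition in which each path has length at most*

$$2^{O(\sqrt{\log k\log\log k})}\,\rho\;\le\;2^{O(\sqrt{\log k\log\log k})}\,L_{\rm frac}.$$

*For rational lengths, such a decomposition can be found deterministically in time polynomial in $m=\sum_ef(e)$ and the size of the lengths. In particular, LCID can be approximated within this factor.*

**Proof:**
Apply Lemma 5 to the region of height $d$, with any routing and the all-ones input. The output satisfies $p'\ge1$ and $\Psi(p')\le2k$. Hence the random decomposition satisfies

$$\mathbb E\sum_Pz(P)=\sum_ep'_e\le\Psi(p')\le2k.$$

Since $1+x\ge2^x$ on $[0,1]$, we have $z(P)\ge2^{l(P)/H}$. Some outcome therefore has all path lengths at most $H\log2k$. Finally,

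$$\log H=O\left(\frac{\log k}d+d\log\log k\right)=O\left(\sqrt{\log k\log\log k}\right).$$

Undoing the scaling and applying Lemma 1 gives the stated bound.

A call at positive height performs at most $\lambda+3$ sweeps, each with at most $R$ recursive calls. The total number of calls is $O(((\lambda+3)R)^d)=k^{1+o(1)}$. Each call needs polynomially many maximum flow computations and arithmetic operations.

All numbers have polynomial size. Outputs are built from the factors $1+l(v)/H$ and averages. Charges are built from the lengths by flow computations, multiplication by integers, and at most $d$ levels of halving.

The random routing is described by $k^{1+o(1)}$ independent binary choices. With any of them fixed, the expectation of $\sum_Pz(P)$ can be computed by composing the linear output maps. We fix the choices one at a time without increasing this expectation, and obtain a decomposition with $\sum_Pz(P)\le2k$. Since $L_{\rm frac}\le L_{\rm int}$, the approximation guarantee follows. $\square$

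## 5 Conclusions

For acyclic flows that are integral on the links, requiring whole units increases the best achievable path length by a factor of at most $k^{o(1)}$. A decomposition meeting this bound can be computed from the link flows alone. For half-integral flows the same requirement can cost a factor linear in $k$.

We have not determined the exact worst case. The ratio $L_{\rm int}/L_{\rm frac}$ can be $3/2$, and we do not know whether it is bounded. The worst ratio $L_{\rm int}/\rho$ lies between $\Omega(\log k)$ and the bound of Theorem 6. The proof uses a topological order to define regions, so it does not cover flows that contain directed cycles.
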